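# A SHORT PROOF OF THE CASAS–TRÖLTZSCH THEOREM ON ERROR ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abstract error estimate of Casas and Tröltzsch for smooth optimization problems with two norms is derived, under their second-order sufficient condition, from one inequality for the continuous problem. If the discrete solutions converge in the stronger norm, only the original hypotheses are needed. In the other case of the theorem we assume a Lipschitz bound for the first derivative, which the original proof also uses. An example shows that this bound does not follow from the listed hypotheses and that the estimate can fail without it.

**AMS subject classifications.** 49K27, 49M25, 65K15, 90C48

**Key words.** Error estimates, second-order sufficient conditions, two-norm discrepancy, Legendre forms, optimal control

## 1. Introduction

We pursue two goals. The first is a simpler proof of the general error estimate of Casas and Tröltzsch [5, Theorem 2.13]. The second is to clarify a hypothesis that is used in their proof but missing from their statement. All references to [5] concern the preprint with this numbering; we have not compared it with the journal version.

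The question is the following. A functional $J$ is minimized over a convex set $\mathcal K$, and an approximation $J_h$ is minimized over a convex subset $\mathcal K_h$. If $J_h'$ differs from $J'$ by at most $\varepsilon_h$, how far apart are neighboring local solutions $\bar u$ and $\bar u_h$? Under smoothness assumptions and a second-order sufficient condition, the answer of [5] is

$$\|\bar u-\bar u_h\|_2\le C\left[\varepsilon_h^2+\|\bar u-u_h\|_2^2+J'(\bar u)(u_h-\bar u)\right]^{1/2}\quad\forall u_h\in\mathcal K_h. \tag{1.1}$$

For coercive variational inequalities, estimates of this form go back to Falk [9]. In nonconvex problems, $J''(\bar u)$ is known to be positive only on a critical cone. The usual remedy is to deduce from the discrete optimality conditions that weak limits of the normalized errors lie in that cone; see [1], [4] and, for a recent instance, [11]. The proof in [5] follows this route. It adds the two variational inequalities, negates (1.1), and carries the resulting three quotients through a compactness argument, inside which the discrete variational inequality and the consistency bound are needed again.

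Most of this work can be avoided. Adding the variational inequalities discards the nonnegative term $J'(\bar u)(\bar u_h-\bar u)$, and this term by itself forces the limit direction to be critical. By keeping it, we obtain from the hypotheses of [5] that

$$J'(u)(u-\bar u)\ge\delta\|u-\bar u\|_2^2\quad\text{for all }u\in\mathcal K\text{ near }\bar u, \tag{1.2}$$

where nearness refers to the norm in which the discrete solutions are assumed to converge. No discrete object enters the proof of (1.2). Afterwards, (1.1) follows from one chain of inequalities, with an explicit constant.

The ingredients have precedents. We prove (1.2) by the normalization argument commonly used for quadratic growth; see [2], [5, Theorem 2.5] and especially [6], where stationary points are also shown to be isolated under related hypotheses. Growth conditions that couple the first and second derivatives are the closest relatives of (1.2). They were used, with other norms, for box-constrained control-affine problems by Domínguez Corella, Jork and Veliov [8] and by Casas, Domínguez Corella and Jork [3]. Jork [10] derived finite element estimates from them. In those papers the conditions are assumed, or are obtained from hypotheses such as coercivity on an enlarged cone. Our final chain of inequalities is Falk's argument with a consistency term. For the general principle that stability of the continuous optimality system yields discretization estimates, see [7]. Our contribution is to combine these ideas into a short proof in the abstract setting of [5].

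In one respect the printed statement has to be narrowed. It allows $\bar u_h$ to converge only in the weaker norm, provided that $J''$ has a lower semicontinuity property. Its proof, however, applies an upper bound for $J''$ between $\bar u$ and $\bar u_h$, and this bound is assumed only in a ball of the stronger norm. For this case we list the inequality used there as a hypothesis, (2.11) below. Section 2 thus proves (1.1) in every case in which the argument of [5] proves it. Section 3 shows that the hypothesis cannot be deleted.

## 2. A Direct Approach to Error Estimates

### 2.1. The Abstract Problem and a Growth Property of the Derivative

A Banach space $U_\infty$ is continuously embedded in a Hilbert space $U_2$, and the two may coincide. For $p\in\{2,\infty\}$ we write $\|\cdot\|_p$ for the norm of $U_p$ and $B_p(u,r)$ for its open balls. The set $\mathcal K\subset U_\infty$ is nonempty, convex and closed in $U_2$. Given $J:U_\infty\to\mathbb R$, we fix a local solution $\bar u$ of

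$$(\mathcal P)\qquad\min_{u\in\mathcal K}J(u).$$

Local optimality may refer to either norm. The theorem of [5] has three assumptions, whose labels (A2), (A3) and (A7) we retain.

**(A2)** *$J$ is of class $C^2$ on an open set $\mathcal A\subset U_\infty$ containing $\mathcal K$. With some $r,M_1,M_2>0$,*

$$|J'(u)v|\le M_1\|v\|_2,\qquad|J''(u)(v,w)|\le M_2\|v\|_2\|w\|_2 \tag{2.1}$$

*for $u\in\mathcal K\cap B_\infty(\bar u,r)$ and $v,w\in U_\infty$. For each $\eta>0$ there is $\tau>0$ such that*

$$|[J'(u_1)-J'(u_2)]v|\le\eta\|v\|_2,\qquad|[J''(u_1)-J''(u_2)]v^2|\le\eta\|v\|_2^2 \tag{2.2}$$

*for $v\in U_\infty$ and $u_1,u_2\in B_\infty(\bar u,r)$ with $\|u_1-u_2\|_\infty<\tau$. Moreover, $Q(v):=J''(\bar u)v^2$ is a Legendre form on $U_2$.*

As in [5], derivatives are identified with continuous extensions to $U_2$. The Legendre property means that $v_k\rightharpoonup v$ in $U_2$ implies $Q(v)\le\liminf_k Q(v_k)$, and that the convergence is strong if also $Q(v_k)\to Q(v)$.

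Since $\mathcal K$ is convex, local optimality gives

$$J'(\bar u)(u-\bar u)\ge0\quad\forall u\in\mathcal K. \tag{2.3}$$

Let $T_{\bar u}$ be the closure in $U_2$ of $\{\lambda(u-\bar u):\lambda>0,\ u\in\mathcal K\}$. This cone is closed and convex, hence weakly closed. The second-order sufficient condition is

$$Q(v)>0\quad\forall v\in C_{\bar u}\setminus\{0\},\qquad C_{\bar u}:=\{v\in T_{\bar u}:J'(\bar u)v=0\}. \tag{2.4}$$

The following property is required in only one of the two cases of the theorem.

**(B)** *There is $\Lambda>0$ such that, whenever $u_k\in\mathcal K$, $\|u_k-u\|_2\to0$ and $v_k\rightharpoonup v$ in $U_2$,*

$$\begin{aligned}\liminf_{k\to\infty}J''(u_k)v_k^2&\ge J''(u)v^2,\\ \liminf_{k\to\infty}J''(u_k)v_k^2&\ge\Lambda\liminf_{k\to\infty}\|v_k\|_2^2\quad\text{if }v=0.\end{aligned} \tag{2.5}$$

**LEMMA 2.1.** *Assume (A2), (2.3) and (2.4). Let $p=\infty$, or let $p=2$ and assume (B). Then there are $\delta,\rho>0$ such that*

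$$J'(u)(u-\bar u)\ge\delta\|u-\bar u\|_2^2\quad\forall u\in\mathcal K\cap B_p(\bar u,\rho). \tag{2.6}$$

*Proof.* Otherwise there are $u_k\in\mathcal K$ with $\|u_k-\bar u\|_p\to0$ and $J'(u_k)(u_k-\bar u)<t_k^2/k$, where $t_k:=\|u_k-\bar u\|_2$. Then $0<t_k\to0$. Passing to a subsequence, the unit vectors $v_k:=(u_k-\bar u)/t_k$ converge weakly in $U_2$ to some $v\in T_{\bar u}$. The mean value theorem gives $\hat u_k$ in the segment $[\bar u,u_k]\subset\mathcal K$ with

$$\frac{J'(\bar u)v_k}{t_k}+J''(\hat u_k)v_k^2=\frac{J'(u_k)v_k}{t_k}<\frac1k. \tag{2.7}$$

Put $q:=\liminf_k J''(\hat u_k)v_k^2$. Then

$$q\ge Q(v),\qquad\text{and}\qquad q>0\ \text{ if }v=0. \tag{2.8}$$

For $p=2$, this is (2.5). For $p=\infty$, we have $q=\liminf_k Q(v_k)$ by (2.2), and (2.8) follows from the Legendre property, since no subsequence of the unit vectors $v_k$ converges strongly to $0$.

The first summand in (2.7) is nonnegative by (2.3), so $q\le0$. By (2.8), therefore, $v\ne0$ and $Q(v)\le0$. The second summand is bounded below because $q\ge Q(v)$, so $0\le J'(\bar u)v_k\le ct_k\to0$ with some constant $c$. Thus $v\in C_{\bar u}$, which contradicts (2.4). $\square$

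*Remark 2.2.* The lemma becomes false if $J'(u)$ is replaced by $J'(u)-J'(\bar u)$, which is the expression produced by adding the variational inequalities. Take $J(u)=u-u^2$, $\mathcal K=[0,1]\subset\mathbb R$ and $\bar u=0$. Then $C_{\bar u}=\{0\}$, so (2.4) holds, but $[J'(u)-J'(0)]u=-2u^2$.

### 2.2. The Error Estimate for Approximations of $(\mathcal P)$

For $h>0$, consider

$$(\mathcal P_h)\qquad\min_{u_h\in\mathcal K_h}J_h(u_h),$$

and let $\bar u_h$ be a local solution. The remaining assumptions of [5] are as follows.

**(A3)** *Each $\mathcal K_h$ is a convex subset of $\mathcal K$ that is closed in $U_2$. Every element of $\mathcal K$ is a limit in $U_2$, as $h\to0$, of elements of $\mathcal K_h$.*

**(A7)** *Each $J_h$ is of class $C^1$ on $\mathcal A$, and there are numbers $\varepsilon_h\to0$ with*

$$|[J_h'(u)-J'(u)](u_h-\bar u)|\le\varepsilon_h\|u_h-\bar u\|_2\quad\forall u\in\mathcal K,\ u_h\in\mathcal K_h. \tag{2.9}$$

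*In addition,*

$$\text{(a) }\ \|\bar u_h-\bar u\|_\infty\to0,\qquad\text{or}\qquad\text{(b) property (B) holds.} \tag{2.10}$$

**THEOREM 2.3.** *Assume (A2), (A3), (A7) and (2.4), and let the local solutions $\bar u_h$ converge to $\bar u$ in $U_2$. If only case (b) of (2.10) applies, assume also that, for some $M\ge0$ and all small $h$,*

$$[J'(\bar u_h)-J'(\bar u)](u_h-\bar u)\le M\|\bar u_h-\bar u\|_2\|u_h-\bar u\|_2\quad\forall u_h\in\mathcal K_h. \tag{2.11}$$

*Then there are $C,h_0>0$ such that, for all $h<h_0$ and $u_h\in\mathcal K_h$,*

$$\|\bar u-\bar u_h\|_2\le C\left[\varepsilon_h^2+\|\bar u-u_h\|_2^2+J'(\bar u)(u_h-\bar u)\right]^{1/2}. \tag{2.12}$$

*Proof.* In case (a), the mean value theorem and (2.1) give (2.11) with $M=M_2$ as soon as $\bar u_h\in B_\infty(\bar u,r)$. Apply Lemma 2.1 with $p=\infty$ in case (a) and with $p=2$ otherwise. Choose $h_0$ so that (2.11) holds and $\bar u_h\in B_p(\bar u,\rho)$ for $h<h_0$.

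Write $e=\bar u_h-\bar u$ and $w=u_h-\bar u$. Local optimality of $\bar u_h$ on the convex set $\mathcal K_h$ gives $J_h'(\bar u_h)e\le J_h'(\bar u_h)w$. Using in turn (2.6), (2.9), this inequality, (2.9) and (2.11), we obtain

$$\begin{aligned}
\delta\|e\|_2^2&\le J'(\bar u_h)e\\
&\le J_h'(\bar u_h)e+\varepsilon_h\|e\|_2\\
&\le J_h'(\bar u_h)w+\varepsilon_h\|e\|_2\\
&\le J'(\bar u_h)w+\varepsilon_h\|w\|_2+\varepsilon_h\|e\|_2\\
&\le J'(\bar u)w+\varepsilon_h\|w\|_2+(\varepsilon_h+M\|w\|_2)\|e\|_2 .
\end{aligned} \tag{2.13}$$

By the inequalities of Young and Cauchy–Schwarz, the last two terms add up to at most

$$\frac\delta2\|e\|_2^2+\Big(\frac12+\frac{1+M^2}{2\delta}\Big)\big(\varepsilon_h^2+\|w\|_2^2\big).$$

Since $J'(\bar u)w\ge0$, this proves (2.12) with $C=\delta^{-1}\sqrt{1+M^2+2\delta}$. $\square$

*Remark 2.4.* The number $\delta$ depends only on the continuous problem. In case (a), one constant $C$ therefore serves for all discretizations. The proof uses $\bar u$ and $\bar u_h$ only as stationary points. It needs neither the first inequality of (2.2) nor the closedness and approximation properties in (A3). If $\bar u\in\mathcal K_h$, as in variational discretization, the first three lines of (2.13) with $w=0$ give $\|\bar u-\bar u_h\|_2\le\varepsilon_h/\delta$ for small $h$, without (2.11).

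## 3. Discussion of the Assumption (2.11)

The proof of the theorem is complete. This section only compares its hypotheses with those of [5].

### 3.1. Verification of (2.11)

Inequality (2.11), with $M=M_2$, is the bound used in the derivation of [5, (2.21)], in both cases of (2.10). By the mean value theorem, it holds whenever the bound for $J''$ in (2.1) is valid on the segments $[\bar u,\bar u_h]$ for small $h$. Besides case (a), this covers each of the following situations:

1. $U_\infty=U_2$;
2. the bound for $J''$ in (2.1) holds on $\mathcal K\cap B_2(\bar u,r)$;
3. $\mathcal K\subset B_\infty(\bar u,r)$.

In the quasilinear elliptic control problem of [5], one has $U_\infty=L^\infty(\Omega)$, $U_2=L^2(\Omega)$ and $\mathcal K=\{u:\alpha\le u\le\beta\}$. The bound for $J''(u)$ is obtained in [5, Section 4.2] from the boundedness of $\mathcal K$, without requiring $u$ to be close to $\bar u$. It thus holds on all of $\mathcal K$, and Theorem 2.3 can replace the original theorem in all the applications in [5, Section 4.1].

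### 3.2. A counterexample without (2.11)

**THEOREM 3.1.** *There are problems $(\mathcal P)$ and $(\mathcal P_h)$, with global solutions $\bar u_h\to\bar u$ in $U_2$, that satisfy (A2), (A3), (A7) with case (b), and (2.4), but for which (2.12) fails for every choice of $C$ and $h_0$.*

*Proof.* Let $U_\infty=\ell^2\times\mathbb R$ with its usual Hilbert norm. Let $U_2$ be the space of pairs $u=(x,y)$, consisting of a real sequence and a real number, for which

$$\|u\|_2^2:=\sum_{j\ge1}j^{-4}x_j^2+y^2<\infty .$$

With $t_+=\max\{t,0\}$, set

$$\mathcal K=\Big\{(x,y):\sum_jx_j^2\le9,\ y\ge0\Big\},\qquad J(u)=\frac12\|u\|_2^2+5\sum_jj^{-2}(x_j-1)_+^3 .$$

Weak convergence in $U_2$ implies convergence of every coordinate, so the convex set $\mathcal K$ is closed in $U_2$ by Fatou's lemma. The solution of $(\mathcal P)$ is $\bar u=0$, and $J'(0)=0$. For $h>0$, put $n=\lceil1/h\rceil$ and

$$\mathcal K_h=\{(x,y)\in\mathcal K:x_n+ny\ge3\},\qquad J_h=J,\qquad\varepsilon_h=n^{-2}.$$

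*(A2) and (2.4):* On any ball of radius $1/2$ in $U_\infty$, all but finitely many of the cubic terms vanish identically. Hence $J$ is of class $C^2$, and its derivatives at each point extend continuously to $U_2$. On $B_\infty(0,1)$ we have $J=\frac12\|\cdot\|_2^2$. So (2.1) and (2.2) hold with $r=M_1=M_2=1$, and $Q=\|\cdot\|_2^2$ is a positive definite Legendre form.

*(A3):* The set $\mathcal K_h$ is closed and convex. If $(x,y)\in\mathcal K$, then $x_n\ge-3$ and $y\ge0$, so $(x,y+6/n)\in\mathcal K_h$.

*(A7):* Condition (2.9) is trivial. For $u=(x,y)\in\mathcal K$ and $v=(\xi,\eta)\in U_2$,

$$J''(u)v^2=\|v\|_2^2+30\sum_jj^{-2}(x_j-1)_+\,\xi_j^2 .$$

Weak lower semicontinuity of the norm and Fatou's lemma give the first line of (2.5). The second holds with $\Lambda=1$.

*The discrete solutions:* Replacing $x_j$ by $0$ for all $j\ne n$ preserves membership in $\mathcal K_h$ and does not increase $J$. Thus $(\mathcal P_h)$ reduces to minimizing a continuous coercive function on a nonempty closed subset of $\mathbb R^2$, and it has a global solution $\bar u_h=(\bar x,\bar y)$. Comparison with $(0,3/n)\in\mathcal K_h$ yields $J(\bar u_h)\le9/(2n^2)$. Consequently,

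$$\|\bar u_h\|_2\le\frac3n\to0\qquad\text{and}\qquad5(\bar x_n-1)_+^3\le\frac92 .$$

The second inequality forces $\bar x_n<2$. The constraint then gives $\|\bar u_h\|_2\ge\bar y>1/n$.

On the other hand, let $e_n$ be the $n$th unit sequence. Then $u_h=(3e_n,0)$ belongs to $\mathcal K_h$ and $\|u_h\|_2=3/n^2$. With this element, (2.12) would imply $1/n\le\sqrt{10}\,C/n^2$, which is false for small $h$. $\square$
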